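# Bayesian Best-Arm Identification with Abstention and a Learned Prior: A Sharp Threshold in the Number of Past Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Hou and Tan showed that, with a known prior, an abstention budget $\alpha$ reduces the undetected error of fixed-budget best-arm identification to $\exp\{-(1+o(1))\alpha^2T/(8\kappa^2)\}$. Here $T$ is the sampling budget and $\kappa$ is the prior density of the top-two gap at zero. We determine how much of this exponent survives when the prior is seen only through $n$ past instances, and the abstention budget must be respected under every prior with $K$ independent arms.

For Gaussian rewards and small $\alpha$, we prove matching upper and lower bounds that range from polynomial to exponential decay. When $\alpha^2T\gg\log^2(1/\alpha)$, the known-prior exponent is attainable if and only if
$$n\ \ge\ (1-o(1))\sqrt{\frac{K-1}{27K}}\;\frac{\alpha^{3/2}T}{\kappa^2\log(1/\alpha)}.$$
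The transition is of first order. The obstruction is a rare cluster of past means, which imitates a prior with many ties. An optimal policy recombines arms across past instances, whereas the usual empirical quantile needs $n\gg\alpha T$. For fixed $n$ no exponential rate is possible: even if the prior is known to be Gaussian, the optimal error is $\Theta(T^{-(Kn+1)/2})$.

## 1 Introduction

### 1.1 Problem Overview and Motivation

In fixed-budget best-arm identification (BAI), a learner draws $T$ rewards from $K$ arms and then names the arm it believes to be best. Under a smooth prior, near ties between the two best arms keep the Bayes error at order $T^{-1/2}$. Huang, Hou and Tan (2026a) proved that allowing the learner to abstain with a small probability $\alpha$ makes the error exponentially small, and they found the exact exponent.

Their abstention threshold is a quantile computed from the prior. In the applications that motivate a Bayesian model, the prior summarizes a finite record of earlier experiments. A modest record usually estimates the quantile well. An exponentially small error probability, however, is sensitive to exponentially rare events, and a misleading record is one of them. We therefore ask how many past experiments are needed to obtain the exponent, and what is achievable with fewer.

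### 1.2 Problem Formulation and Calibration Complexity

Fix $K\ge2$. Vectors $Z_1,\dots,Z_n,\mu\in\mathbb R^K$ are drawn independently from a prior $Q$. The learner sees the *archive* $Z=(Z_{a,i})_{a\le n,\,i\le K}$ but not the live instance $\mu$. It then makes $T$ adaptive pulls, and a pull of arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward. Finally it outputs $\hat a\in[K]\cup\{?\}$. Policies may be randomized. Section 4.2 allows the archive to be noisy.

**Abstention and undetected error.** Let $a^\star$ be the best arm of $\mu$, and put
$$\mathcal A(\pi,Q)=\mathbb P(\hat a=?),\qquad \mathcal E(\pi,Q)=\mathbb P(\hat a\notin\{a^\star,?\}).$$
Both probabilities average over the archive, the live instance and the rewards. For a true prior $P$ and a class $\mathcal P$ of candidate priors, define
$$\mathfrak E^{\mathcal P}_{T,n}(\alpha)=\inf\Big\{\mathcal E(\pi,P):\ \sup_{Q\in\mathcal P}\mathcal A(\pi,Q)\le\alpha\Big\}.$$
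The class $\{P\}$ gives the known-prior problem. The infimum allows policies tailored to $P$, so our lower bounds cover such policies. Our algorithms do not use $P$.

**Classes of priors.** The main class, $\mathcal P_{\rm ind}$, consists of product priors whose marginal densities are bounded, continuous and positive. This is the regularity assumption of Huang et al. (2026a, Section 4) for Gaussian rewards. We also consider their Gaussian family $\mathcal P_{\rm G}=\{\bigotimes_i\mathcal N(\nu_i,\sigma^2):\nu\in\mathbb R^K,\sigma>0\}$, and the class $\mathcal P_{\rm all}$ of all priors on $\mathbb R^K$. The corresponding errors are written $\mathfrak E^{\rm ind}$, $\mathfrak E^{\rm G}$ and $\mathfrak E^{\rm all}$.

Throughout, $P=\bigotimes_iP_i\in\mathcal P_{\rm ind}$ is fixed, with densities $f_i\le B$ and distribution functions $F_i$. The norm $\|\cdot\|$ is the maximum norm.

**Gaps.** For a vector with ordered coordinates $x_{(1)}\ge x_{(2)}\ge\cdots$, let $\Gamma(x)=x_{(1)}-x_{(2)}$ and $\Gamma_3(x)=x_{(1)}-x_{(3)}$, with $\Gamma_3=\infty$ if $K=2$. Huang et al. (2026a, Appendix F) show that, as $\varepsilon\downarrow0$,
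$$P(\Gamma\le\varepsilon)=\kappa\varepsilon+o(\varepsilon),\qquad P(\Gamma_3\le\varepsilon)=O(\varepsilon^2),\qquad \kappa=\sum_{i\ne j}\int f_if_j\prod_{k\ne i,j}F_k\in(0,\infty).\tag{1}$$

**Calibration complexity.** Set
$$\Lambda=\log\frac1\alpha,\qquad m=n\sqrt\alpha,\qquad \Lambda_*=\log\Big(\frac1\alpha+\frac{\alpha T}{m}\Big),\qquad \gamma=\sqrt{\frac{K}{2(K-1)}},$$
and define
$$L=\frac{\alpha^2T}{8\kappa^2},\qquad M=\gamma m\Lambda_*,\qquad J=\min_{0\le s\le1}\big\{s^2L+M\sqrt{1-s}\big\}.\tag{2}$$
Here $L$ is the known-prior exponent. The quantity $M$ is the large-deviation cost of an archive whose apparent ties exhaust the abstention budget.

Unless stated otherwise, limits are along any sequence of triples $(T,n,\alpha)$ with
$$\alpha\to0,\qquad L/\Lambda\to\infty,\qquad m/\Lambda\to\infty.\tag{3}$$
No relation between $n$ and $T$ is imposed. In proofs we pass to a subsequence on which $M/L\to\rho\in[0,\infty]$. Then
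$$\rho>0:\quad J\asymp L,\ \ \Lambda_*\sim\Lambda;\qquad\qquad \rho=0:\quad J\sim M,\ \ \Lambda_*\sim\log(\alpha T/m).\tag{4}$$
The claims about $J$ follow from $\min\{u^2L,M\sqrt{1-u}\}\le J\le\min\{L,M\}$, valid for every $u\in(0,1)$. Those about $\Lambda_*$ follow from the identity $\Lambda_*=\Lambda+\log(1+8\kappa^2\gamma\Lambda_*L/M)$.

### 1.3 Main Contributions and Results

Our main result is that, under (3),
$$\mathfrak E^{\rm ind}_{T,n}(\alpha)=\exp\{-(1+o(1))J\}.$$

The formula has a simple reading. A learner who knows $P$ abstains on gaps below $\alpha/\kappa$. Suppose that about $2\gamma m\sqrt{1-s}$ archived means, split equally among the arms, happen to fall in one short interval. The archive then looks typical of a prior under which ties in that interval have probability $(1-s)\alpha$. To respect the budget, the learner must commit on gaps as small as $s\alpha/\kappa$, where its error exponent is only $s^2L$. Such a cluster occurs with probability about $e^{-M\sqrt{1-s}}$.

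Because the square root has infinite slope at $s=1$, the minimum in (2) equals $L$ as soon as $M/L\ge\sqrt{32/27}$. This gives the critical archive size
$$n_{\rm c}=\sqrt{\frac{K-1}{27K}}\;\frac{\alpha^{3/2}T}{\kappa^2\log(1/\alpha)}.\tag{5}$$

The table summarizes our results for the three classes.

| Candidate priors | Archive size | Optimal undetected error |
|---|---|---|
| Gaussian | $n$ fixed | $\Theta(T^{-(Kn+1)/2})$ for every $\alpha\in(0,1)$ |
| Independent arms | $n\sim c\,n_{\rm c}$ | Exponent $\sim L$ if and only if $c\ge1$ |
| Arbitrary | $n\sim cL/\alpha$ | A constant fraction of $L$ is lost for every finite $c$ |

### 1.4 Related Work

**Bayesian best-arm identification.** Prior-averaged guarantees were developed by Atsidakou et al. (2023), Komiyama et al. (2024) and Jang et al. (2024). The closest work is Huang et al. (2026a), from which we take the model and the benchmark $L$. Huang et al. (2026b) treat abstention at fixed confidence, and our sampling rule shares their screen-then-confirm structure. The recent preprint arXiv:2612.24843 studies fixed confidence under general priors. The optimal algorithms in these three 2026 papers are calibrated to a known prior. Learned priors have been studied for reward and simple regret (Simchowitz et al., 2021; Azizi et al., 2023). We know of no earlier result on the abstention exponent with a learned prior.

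**Calibration of a reject option.** Denis and Hebiri (2020) and Ndaoud et al. (2024) analyze data-driven reject rules in classification and testing. Gutman (1989) studies error exponents when the hypotheses are known through training sequences. Our calibration proof is the rank argument of conformal prediction (Vovk et al., 2005), applied to a larger symmetry group as in Dobriban and Yu (2023).

**Localization in upper tails.** Chatterjee and Harel (2020) proved that a random geometric graph with too many edges places the excess in a single clique, which produces a square-root rate function. This is the mechanism behind (2). Their theorem concerns a homogeneous Poisson process on a torus, with a radius in a polynomial range. We need weighted multipartite counts, non-uniform densities and arbitrarily small radii, so we prove the required bound directly, using an inequality of Warnke (2017).

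## 2 Algorithm and Error Analysis

### 2.1 The Algorithm RQA

*Recombined Quantile Abstention* (RQA) uses integers $1\le T_1\le T_2$ with $KT_1+2T_2\le T$. Put
$$\theta=\sqrt{T_1/T_2},\qquad r=\sqrt{\frac{2\log(6K/\alpha^2)}{T_1}},\qquad g(x)=\min\{\Gamma(x),\theta\,\Gamma_3(x)\}.$$

For $z\in\mathbb R^K$, append $z$ to the archive as row $n+1$. Let $\widehat Q_z$ be the product of the empirical distributions of the $K$ columns. Equivalently, $\widehat Q_z$ is uniform over the $(n+1)^K$ ways of choosing one entry from each column. Define
$$q(z)=\inf\{x\ge0:\ \widehat Q_z(g\le x)>\alpha-\alpha^2\}.$$
The function $g$ is 2-Lipschitz. Since $q(z)$ is an order statistic of values of $g$, it is also 2-Lipschitz.

**Algorithm 1 (RQA).**

1. Pull every arm $T_1$ times, obtaining sample means $U=(U_i)$. The two arms with the largest $U_i$ are the finalists.
2. Pull each finalist $T_2$ more times, and let $V_i$ be the mean of these new rewards. Let $\hat b$ be the finalist with the larger $V_i$, and $\hat c$ the other one.
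3. Compute the nonnegative score
$$S=\min\Big\{V_{\hat b}-V_{\hat c},\ \ \theta\min_{k\ne\hat b,\hat c}(U_{\hat b}-U_k)\Big\}.$$
4. Abstain if $S<q(U)-8r$. Otherwise recommend $\hat b$.

For the asymptotic results we take
$$\tau=\max\Big\{\frac1\Lambda,\sqrt{\frac{\Lambda}{\alpha^2T}}\Big\},\qquad T_1=\Big\lceil\frac{\tau T}K\Big\rceil,\qquad T_2=\Big\lfloor\frac{T-KT_1}2\Big\rfloor.\tag{6}$$
The first two conditions in (3) give $\tau\to0$. Hence this choice is eventually admissible, and
$$T_2\sim T/2,\qquad \theta^{-2}=O(\Lambda),\qquad Tr^2=O\big(\min\{\Lambda^2,\sqrt{\Lambda L}\}\big).\tag{7}$$

### 2.2 Upper Bound Analysis

**Theorem 1 (Upper Bound for RQA).** *For every $n$, every $\alpha\in(0,1)$, all admissible $T_1,T_2$ and every product prior $Q$, we have $\mathcal A(\mathrm{RQA},Q)\le\alpha$. Under (3) and (6),*
$$\mathcal E(\mathrm{RQA},P)\le\exp\{-(1-o(1))J\}.$$

The proof uses three lemmas, proved in Appendices A and B. Let
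$$\mathcal B(\varepsilon)=\{\text{archives for which } q(z)\le\varepsilon\text{ for some }z\in\mathbb R^K\}.$$
This set is the projection of a closed set, so it is measurable.

**Lemma 1 (Calibration).** *For every product prior $Q$, $\mathcal A(\mathrm{RQA},Q)\le\alpha$.*

**Lemma 2 (Error Certificate).** *Let $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_{N-1}$. Put $p_j=P^{\otimes n}(\mathcal B(\varepsilon_j))$ for $1\le j<N$, and $p_N=1$. Then*
$$\mathcal E(\mathrm{RQA},P)\le2K\sum_{j=1}^Np_j\exp\Big\{-\frac{T_2}4(\varepsilon_{j-1}-8r)_+^2\Big\}.$$

**Lemma 3 (Probability of a Misleading Archive).** *Assume (3) and (6), and let $\varepsilon>0$ satisfy $\kappa\varepsilon/\alpha\to s\in[0,1)$. Then*
$$\log P^{\otimes n}(\mathcal B(\varepsilon))\le-(1-o(1))\,\gamma m\sqrt{1-s}\,\log\frac{\alpha}{\varepsilon^2}.$$

*Proof of Theorem 1.* The first claim is Lemma 1. For the second, note that (3) and (7) give $Tr^2=o(\min\{L,M\})$.

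Suppose $\rho>0$. Fix $N$, and set $s_j=j/N$ and $\varepsilon_j=s_j\alpha/\kappa$. Then $r=o(\alpha)$, and $\log(\alpha/\varepsilon_j^2)\sim\Lambda_*$ for $j\ge1$ by (4). By Lemma 3, the negative logarithm of the $j$th summand in Lemma 2 is at least
$$(1-o(1))\big(s_{j-1}^2L+M\sqrt{1-s_j}\big)\ \ge\ (1-o(1))(J-2L/N).$$
Since $L=O(J)$ and $N$ is arbitrary, the claim follows.

Suppose $\rho=0$. Take $N=2$ and $\varepsilon_1=4\sqrt{M/T}$. Then $\kappa\varepsilon_1/\alpha=\sqrt{2M/L}\to0$ and $r=o(\varepsilon_1)$. By (4),
$$\log(\alpha/\varepsilon_1^2)=\log(\alpha T/m)-\log(16\gamma\Lambda_*)\sim\Lambda_*.$$
The two summands are therefore at most $e^{-(1-o(1))M}$ and $e^{-(2-o(1))M}$. Finally, $M\ge J$. ∎

## 3 Lower Bounds

### 3.1 Independent Arms and the Sharp Threshold

**Theorem 2 (Lower Bound with a Learned Prior).** *Under (3),*
$$\mathfrak E^{\rm ind}_{T,n}(\alpha)\ge\exp\{-(1+o(1))J\}.$$

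The proof is in Appendix C. It adds the same narrow bump to every marginal of $P$ and applies the abstention constraint under the resulting prior. It then changes measure twice, once for the archive and once for the live instance.

**Corollary 1 (Tight Asymptotics and Optimality of RQA).** *Under (3),*
$$-\log\mathfrak E^{\rm ind}_{T,n}(\alpha)\ \sim\ -\log\mathcal E(\mathrm{RQA},P)\ \sim\ J.$$

If $\log T\gg\log(n/\alpha)$, this gives the polynomial rate $T^{-(1+o(1))\gamma n\sqrt\alpha}$. At the exponential end it gives the following threshold.

**Corollary 2 (Sharp Threshold).** *Let $\alpha\to0$, $\alpha^2T/\Lambda^2\to\infty$ and $n/n_{\rm c}\to c\in(0,\infty)$. Then*
$$-\frac{8\kappa^2}{\alpha^2T}\log\mathfrak E^{\rm ind}_{T,n}(\alpha)\ \longrightarrow\ \Psi(c):=\min_{0\le s\le1}\Big\{s^2+c\sqrt{\tfrac{32}{27}(1-s)}\Big\}.$$
*We have $\Psi(c)=1$ for $c\ge1$, and $\Psi(c)\le(1+8c)/9<1$ for $c<1$.*

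*Proof.* Here $m\asymp L/\Lambda$, so (3) holds and $\Lambda_*=\Lambda+O(\log\Lambda)$. Substituting (5) gives $M/L\to c\sqrt{32/27}$, and Corollary 1 gives the limit.

The choice $s=1$ shows that $\Psi\le1$. Equality holds exactly when $c\sqrt{32/27}\ge(1+s)\sqrt{1-s}$ for all $s\in[0,1)$. The right side has maximum $\sqrt{32/27}$, attained at $s=1/3$. Evaluating the objective at $s=1/3$ gives $(1+8c)/9$. ∎

A policy may ignore rows, so the optimal error is nonincreasing in $n$. In this regime the known-prior exponent is therefore attained if and only if $\liminf n/n_{\rm c}\ge1$. By a diagonal argument, the corollary also holds in the iterated limit of Huang et al. (2026a), in which $T\to\infty$ first and then $\alpha\downarrow0$.

**Remark 1 (Order of the transition).** For $c>1$ the only minimizer is $s=1$. At $c=1$ both $s=1$ and $s=1/3$ are minimizers, and for $c<1$ every minimizer is at most $1/3$. Thus the minimizer jumps, and $\Psi$ has a corner at $c=1$. At the competing minimizer $s=1/3$, the archive accounts for $8/9$ of the exponent and the live rewards for $1/9$.

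**Remark 2 (Role of rare archives).** These results concern the unconditional error. Lemma 3 shows that, throughout (3), a typical archive yields a threshold of at least $(1-o(1))\alpha/\kappa$. The loss below $n_{\rm c}$ comes from rare archives, just as the known-prior error comes from rare reward sequences.

### 3.2 A Fixed Archive

With a fixed archive, exponential decay is impossible even when the parametric form of the prior is known.

**Theorem 3 (Exact Order for a Fixed Archive).** *Fix $P\in\mathcal P_{\rm G}$, $n\ge0$ and $\alpha\in(0,1)$. As $T\to\infty$,*
$$\mathfrak E^{\rm G}_{T,n}(\alpha)=\Theta\big(T^{-(Kn+1)/2}\big).$$

The proof is in Appendix D. Each archived mean improves the rate by a factor $T^{-1/2}$, and $\alpha$ affects only the constant. The lower bound also applies to $\mathcal P_{\rm ind}$ and $\mathcal P_{\rm all}$, since both contain $\mathcal P_{\rm G}$.

## 4 Extensions

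Both results of this section are proved in Appendix E.

### 4.1 Dependent Arms

**Theorem 4 (Calibration without Independence).** *Let $\alpha\to0$, $L/\Lambda\to\infty$ and $n\alpha/L\to c\in(0,\infty)$. Then*
$$-\frac1L\log\mathfrak E^{\rm all}_{T,n}(\alpha)\ \longrightarrow\ \min_{0<s\le1}\{s^2+c\,(s-1-\log s)\}\ <\ 1.$$

The natural way to calibrate a given algorithm is to simulate it on each archived instance, and to abstain when the live score is below the $\lfloor\alpha(n+1)\rfloor$th smallest simulated score. Up to this finite-sample choice of rank, it is the Monte Carlo calibration in the experiments of Huang et al. (2026a).

By exchangeability, this rule respects the budget under every prior, so Theorem 4 applies to it. It needs $n\gg\alpha T$ to reach the exponent $L$. At $n=n_{\rm c}$ we have $n\alpha/L\to0$, and the limit in Theorem 4 tends to zero with $c$. Its unconditional exponent there is $o(L)$, while RQA attains $L$.

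### 4.2 Noisy Archives

**Proposition 1 (Estimated Past Means).** *Corollaries 1 and 2 remain true if every archive entry is observed with independent $\mathcal N(0,v)$ noise, where $v=O(1/T)$.*

It is therefore enough that each past experiment spread the same budget $T$ evenly over its arms.

## 5 Conclusion

With a learned prior, the abstention exponent is decided by a competition between misleading rewards and a misleading archive. For independent arms, the optimal exponent is $J$, and knowledge of the prior can be replaced without leading-order loss by exactly $(1+o(1))n_{\rm c}$ past instances.

The analysis assumes Gaussian rewards and a fixed number of arms. We have not determined the exact exponent for $\mathcal P_{\rm ind}$ at fixed $\alpha$, or in the sparse range $n\sqrt\alpha=O(\log(1/\alpha))$.

# Appendix

## A Proofs of Lemmas 1 and 2

For the analysis, generate $V_i\sim\mathcal N(\mu_i,1/T_2)$ for every arm, independently of $U$ given $\mu$. The algorithm reads only two of these values.

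*Proof of Lemma 1.* Let $G$ be the event that $\|U-\mu\|\le r$ and $\|V-\mu\|\le r$. Then
$$\mathbb P(G^c)\le4Ke^{-T_1r^2/2}=\tfrac23\alpha^2.$$
We claim that
$$S\ge g(\mu)-2r\quad\text{on }G.\tag{8}$$
If $g(\mu)\le2r$, this holds because $S\ge0$. Otherwise $\Gamma(\mu)>2r$, so $a^\star$ leads in both phases. Then $V_{\hat b}-V_{\hat c}\ge\Gamma(\mu)-2r$, and $\min_{k\ne\hat b,\hat c}(U_{\hat b}-U_k)=\Gamma_3(U)\ge\Gamma_3(\mu)-2r$. Since $\theta\le1$, (8) follows.

Consequently, abstention on $G$ implies
$$g(\mu)\le S+2r<q(U)-6r\le q(\mu).$$

Consider the array with rows $Z_1,\dots,Z_n,\mu$. Under a product prior, permuting each column separately preserves the law of the array, and it does not change the quantile $q(\mu)$. Hence all $(n+1)^K$ recombinations have the same probability of satisfying $g<q(\mu)$. The last row is one of them, so
$$\mathbb P\big(g(\mu)<q(\mu)\big)=\mathbb E\,\widehat Q_\mu\big(g<q(\mu)\big)\le\alpha-\alpha^2.$$
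Adding $\mathbb P(G^c)$ proves the lemma. ∎

*Proof of Lemma 2.* Let $x\ge0$, and suppose $\hat b\ne a^\star$ and $S\ge x$. If $a^\star$ is a finalist, then $V_i-V_{a^\star}\ge x$ for some $i\ne a^\star$. If it is not, then $U_i-U_{a^\star}\ge x/\theta$ for some $i\neq a^\star$. Given $\mu$, these differences are Gaussian with nonpositive means and variances $2/T_2$ and $2/T_1$. Thus
$$\mathbb P(\hat b\ne a^\star,\ S\ge x)\le2Ke^{-T_2x^2/4}.$$

Let $j$ be the first index in $\{1,\dots,N-1\}$ with $Z\in\mathcal B(\varepsilon_j)$, and let $j=N$ if there is none. Then $q(U)\ge\varepsilon_{j-1}$, so a recommendation requires $S\ge(\varepsilon_{j-1}-8r)_+$. The index $j$ is a function of the archive, which is independent of $(\mu,\hat b,S)$. Summing over its values proves the lemma. ∎

## B Proof of Lemma 3

We use two published inequalities.

- **Dvoretzky–Kiefer–Wolfowitz (Massart, 1990).** The empirical distribution function $\widehat F$ of $n$ independent draws from $F$ satisfies $\mathbb P(\sup|\widehat F-F|>x)\le2e^{-2nx^2}$.
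- **Warnke (2017, Theorem 9).** Let $(Y_e)$ be a finite family of nonnegative random variables with $\sum_e\mathbb EY_e\le\lambda$. Let $\sim$ be a symmetric relation such that each $Y_e$ is independent of $\{Y_{e'}:e'\not\sim e\}$. Let $Y^{(C)}$ be the maximum of $\sum_{e\in\mathcal J}Y_e$ over subfamilies $\mathcal J$ with $\max_{e'\in\mathcal J}\sum_{e\in\mathcal J:\,e\sim e'}Y_e\le C$. Then, for $C,x>0$,
$$\mathbb P\big(Y^{(C)}\ge\lambda+x\big)\le\Big(1+\frac{x}{2\lambda}\Big)^{-x/(2C)}.$$

Fix $\eta\in(0,(1-s)/3)$. Implicit constants may depend on $\eta$, $s$, $K$ and $P$. Write
$$\ell=\log(\alpha/\varepsilon^2)=\Lambda+2\log(\alpha/\varepsilon)\ge\Lambda-O(1).$$
Let $w=\lceil m/\min\{\Lambda^2,\sqrt{m\Lambda}\}\rceil$. By (3),
$$w\to\infty,\qquad \frac{m}{w\Lambda}\to\infty,\qquad \frac mw\le\Lambda^2.\tag{9}$$

Partition $\mathbb R$ into half-open cells of length $\delta=\varepsilon/\theta\ge\varepsilon$. The archive has $Kn$ independent entries. Call an entry *heavy* if its cell contains at least $w$ entries, and *light* otherwise. Any point of $\mathbb R$ has at most $3w$ light entries within distance $\delta$.

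**Step 1: Heavy entries.** Let $H$ be the number of heavy entries, and set
$$h=\big\lceil2\gamma m\sqrt{1-s-3\eta}\,\big\rceil,\qquad d=\lceil h/w\rceil.$$
By (9), $d=O(m/w)$. In particular, $d=O(\Lambda^2)$ and $d=o(h)$.

If $H\ge h$, then some $h$ entries occupy at most $d$ cells. Indeed, either there are at most $d$ heavy cells, or any $d$ of them hold at least $dw\ge h$ entries. Among these $h$ entries we can choose $d$ *anchors* so that each of the others shares a cell with an anchor.

Given the values of $d$ specified anchors, the other entries fall in their cells independently, each with probability at most $dB\delta$. A union bound gives
$$\mathbb P(H\ge h)\le(Kn)^d\binom{Kn}{h-d}(dB\delta)^{h-d}\le(Kn)^d\Big(\frac{eKn\,dB\delta}{h-d}\Big)^{h-d}.$$
Since $n\le w\Lambda^2/\sqrt\alpha$, we have
$$d\log(Kn)=O\Big(\frac mw(\log w+\Lambda)\Big)=o(m\Lambda).$$
The base of the last power is $O(\Lambda^2\varepsilon/(\theta\sqrt\alpha))$. By (7), its logarithm is at most $-\ell/2+O(\log\Lambda)$. Therefore
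$$\log\mathbb P(H\ge h)\le-(1-o(1))\,\gamma m\sqrt{1-s-3\eta}\;\ell.\tag{10}$$

**Step 2: Reduction to weighted pairs.** Let $\zeta=\eta\kappa/(2K^3B)$ if $s>0$, and $\zeta=1$ if $s=0$. Let $\mathcal D$ be the event that, for every appended row $z$ and every $k$, the empirical distribution function of the augmented column $k$ is everywhere at most $F_k+\zeta$.

If $s=0$, this event is certain. If $s>0$, then $\mathbb P(\mathcal D^c)\le2Ke^{-n\zeta^2/2}$ for large $n$, because the appended entry changes the empirical distribution function by at most $1/(n+1)$. In that case $m\ell=O(n\sqrt\alpha\Lambda)=o(n)$. So $\mathbb P(\mathcal D^c)$ is negligible compared with the bound (10).

For two entries with values $x,y$ in columns $i<j$, define the weight of the pair to be
$$Y=\mathbf 1\{|x-y|\le\varepsilon\}\prod_{k\ne i,j}\min\{1,\,F_k(x\wedge y)+\zeta\}\in[0,1].$$
If $\Gamma\le\varepsilon$, two coordinates are within $\varepsilon$ of each other and all remaining coordinates are at most their minimum. Hence, on $\mathcal D$,
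$$\widehat Q_z(\Gamma\le\varepsilon)\le(n+1)^{-2}\sum_{\text{pairs in the augmented array}}Y.\tag{11}$$

The product in $Y$ exceeds $\prod_{k\neq i,j}F_k(x\wedge y)$ by at most $K\zeta$. Two given entries are within $\varepsilon$ with probability at most $2B\varepsilon$. The expected total weight of pairs of archive entries is therefore at most
$$\lambda:=n^2\big[P(\Gamma\le\varepsilon)+K^3B\zeta\varepsilon\big].$$
By (1), $\lambda=O(m^2\varepsilon/\alpha)$, and eventually $\lambda\le(s+\eta)m^2$.

**Step 3: Light pairs.** Apply Warnke's inequality to the weights of all pairs of archive entries from distinct columns, relating two pairs when they share an entry. The pairs with two light entries form an admissible subfamily for $C=6w$.

Taking $x=\eta m^2$, their total weight exceeds $(s+2\eta)m^2$ with probability at most
$$\exp\Big\{-\frac{\eta m^2}{12w}\log\Big(1+\frac{c_1\alpha}{\varepsilon}\Big)\Big\}$$
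for a constant $c_1>0$. Since $\alpha/\varepsilon$ is bounded away from zero, $\ell=O(\Lambda\log(1+c_1\alpha/\varepsilon))$. By (9), the exponent above is of larger order than $m\ell$. This probability is also negligible compared with (10).

**Step 4: Counting.** Suppose that $H<h$, that $\mathcal D$ holds, and that the light pairs have total weight at most $(s+2\eta)m^2$. Fix any $z$. Call the heavy entries and the $K$ entries of $z$ *special*, and let $h_i$ be their number in column $i$.

Pairs of special entries have total weight at most
$$\sum_{i<j}h_ih_j\le\frac{K-1}{2K}(h+K)^2=(1-s-3\eta+o(1))m^2.$$
Pairs with one special and one light entry have total weight at most $3w(h+K)=o(m^2)$. By (11),
$$\widehat Q_z(\Gamma\le\varepsilon)\le(1-\eta+o(1))\alpha.$$

The event $\Gamma_3\le\delta$ requires three entries from distinct columns that are pairwise within $\delta$. At most $3wK(n+1)+(h+K)^2$ pairs are within $\delta$, and each extends to at most $3w+h+K=O(m)$ such triples. Hence
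$$\widehat Q_z(\Gamma_3\le\delta)=O\Big(\frac{wnm+m^3}{n^3}\Big)=O\Big(\frac{\alpha w}{m}+\alpha^{3/2}\Big)=o(\alpha).$$

Both bounds are uniform in $z$. Eventually, therefore, $\widehat Q_z(g\le\varepsilon)\le\alpha-\alpha^2$ for all $z$, which means that $Z\notin\mathcal B(\varepsilon)$. So $P^{\otimes n}(\mathcal B(\varepsilon))$ satisfies the bound (10). Letting $\eta\downarrow0$ completes the proof. ∎

## C Proof of Theorem 2

Fix $\eta\in(0,1/2)$. Choose $x_0>0$ and then $R\ge x_0+1$ so large that
$$\prod_kP_k([-R,x_0])\ge1-\eta,\qquad K^2B\sum_kP_k\big([-R,R]^c\big)\le\eta\kappa.$$
Let $p_R>0$ be the minimum of the density of $P$ on $[-R,R]^K$, and put
$$D=\{x\in[-R,R]^K:\Gamma(x)\le\varepsilon\}.$$
For $i\ne j$ and any $k$, independence gives $P(|\mu_i-\mu_j|\le\varepsilon,\ |\mu_k|>R)\le2B\varepsilon\,P(|\mu_k|>R)$. Together with (1), this yields
$$P(D)\ge(1-\eta-o(1))\kappa\varepsilon\qquad(\varepsilon\to0).\tag{12}$$

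### C.1 Changing the Archive and the Instance

**Lemma 4 (Double Change of Measure).** *Consider a sequence with $T\varepsilon^2\to\infty$. Let $Q$ be a prior with density at most $B_Q$ and $Q(D)\ge(1+\eta)\alpha$. Suppose that*
$$Q^{\otimes n}\Big(\log\frac{dQ^{\otimes n}}{dP^{\otimes n}}>I\Big)\to0.$$
*Here $Q$, $B_Q$ and $I$ may vary along the sequence. Then, eventually, every policy with $\mathcal A(\pi,Q)\le\alpha$ satisfies*
$$\mathcal E(\pi,P)\ge\frac{\eta^2\alpha\,p_R}{6B_Q}\exp\Big\{-I-(1+\eta)^3\frac{T\varepsilon^2}8\Big\}.$$

*Proof.* Take $\mu\in D$ with distinct coordinates. Let $i<j$ be its two best arms, and write $\mu_i=x+u/2$ and $\mu_j=x-u/2$. Define $\mu^\pm$ by replacing $u$ with $\pm\eta u$.

Both maps preserve $D$ and the set of the two best arms. They are therefore injective, and they are piecewise linear with absolute Jacobian $\eta$. The best arms of $\mu^+$ and $\mu^-$ differ. Moreover,
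$$\|\mu-\mu^\pm\|\le d_0:=(1+\eta)\varepsilon/2.$$

Fix the archive. Under $\mu$, the log-likelihood ratio of the sampling history against $\mu^\pm$ is
$$\sum_{t=1}^T\big(b_{A_t}^2/2+b_{A_t}\xi_t\big),$$
where $b=\mu-\mu^\pm$, $A_t$ is the arm pulled and the $\xi_t$ are the standard normal reward noises. The first part is at most $Td_0^2/2$. The second is a martingale with variance at most $Td_0^2$. By Chebyshev's inequality, the sum exceeds
$$\Delta:=(1+\eta)Td_0^2/2=(1+\eta)^3T\varepsilon^2/8$$
with probability at most $4/(\eta^2Td_0^2)$. This tends to zero uniformly in the policy, the archive and $\mu$.

Let $E$ be the event that the policy recommends an arm, both history log-likelihood ratios are at most $\Delta$, and the archive log-likelihood ratio is at most $I$. Under $Q$, the probability of abstention given $\mu\in D$ is at most $1/(1+\eta)$, and the archive is independent of $\mu$. Hence $\mathbb P(E\mid\mu\in D)\ge\eta/3$ eventually.

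On $E$, the recommendation is wrong for at least one of $\mu^+$ and $\mu^-$. Let $e(y)$ be the probability of an undetected error when the live instance is $y$ and the archive has law $P^{\otimes n}$. Changing measure on $E$, and then changing variables, gives
$$\frac{\eta\alpha}3\le e^{I+\Delta}\int_D\big(e(\mu^+)+e(\mu^-)\big)\,Q(d\mu)\le e^{I+\Delta}\,\frac{2B_Q}{\eta\,p_R}\,\mathcal E(\pi,P).\qquad∎$$

### C.2 A Prior with a Planted Cluster

Suppose that $\kappa\varepsilon/\alpha\to s\in[0,1)$ and $T\varepsilon^2\to\infty$, and write $\ell=\log(\alpha/\varepsilon^2)$. Let $G_\varepsilon$ have the symmetric triangular density on $[x_0,x_0+\varepsilon]$, whose height is $2/\varepsilon$. Define
$$Q=\bigotimes_{i=1}^K\big((1-p)P_i+pG_\varepsilon\big),\qquad\text{where}\quad\binom K2p^2=(1-s+4\eta)\alpha.$$
Then $Q\in\mathcal P_{\rm ind}$, and we may take $B_Q=(B+2/\varepsilon)^K$.

**Mass of near ties.** Consider the outcomes in which no coordinate, or exactly two coordinates, are drawn from $G_\varepsilon$. In the second case $\mu\in D$ whenever the other coordinates lie in $[-R,x_0]$. By (12),
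$$Q(D)\ge(1-p)^K\Big[P(D)+(1-\eta)\binom K2p^2\Big]\ge\big((1-\eta)(1+4\eta)-o(1)\big)\alpha.$$
This eventually exceeds $(1+\eta)\alpha$, because $\eta<1/2$.

**Cost of the archive.** The likelihood ratio of one entry is at most $1$ outside $[x_0,x_0+\varepsilon]$. Inside this interval it is $O(p/\varepsilon)$, so its logarithm is at most $\ell/2+O(1)$.

Under $Q^{\otimes n}$, the number of entries in the interval is a sum of independent indicators with mean
$$Kn\big(p+O(\varepsilon)\big)\sim2\gamma m\sqrt{1-s+4\eta}\to\infty.$$
Its ratio to its mean tends to $1$ in probability. Lemma 4 therefore applies with $I=(1+\eta)\gamma m\sqrt{1-s+4\eta}\,\ell$. Since $\Lambda$ and $\log(1/\varepsilon)$ are both $O(\ell)$, we obtain
$$-\log\mathfrak E^{\rm ind}_{T,n}(\alpha)\le(1+\eta)^3\frac{T\varepsilon^2}8+(1+\eta)\gamma m\sqrt{1-s+4\eta}\;\ell+O(\ell).\tag{13}$$

### C.3 Conclusion

**Case $0<\rho<\infty$.** Fix $s\in(0,1)$ and take $\varepsilon=s\alpha/\kappa$. Then $T\varepsilon^2/8=s^2L$, $\ell\sim\Lambda_*$ and $\ell=o(L)$. Divide (13) by $L$, pass to the limit, and let $\eta\downarrow0$. The resulting bound is $s^2+\rho\sqrt{1-s}$. Its infimum over $s\in(0,1)$ is $\lim J/L$.

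**Case $\rho=0$.** Take $\varepsilon=\sqrt{m/T}$. Then $\kappa\varepsilon/\alpha=\sqrt{m/(8L)}\to0$, and $T\varepsilon^2=m$ tends to infinity and is $o(M)$. By (4), $\ell\sim\Lambda_*=o(M)$. Letting $\eta\downarrow0$ in (13) gives the bound $(1+o(1))M$, and $M\sim J$.

**Case $\rho=\infty$.** Apply Lemma 4 with $Q=P$, $I=0$ and $\varepsilon=(1+4\eta)\alpha/\kappa$, which is allowed by (12). Letting $\eta\downarrow0$ gives the bound $(1+o(1))L$. Since $1-s^2\le2\sqrt{1-s}$ on $[0,1]$, we have $J=L$ once $M\ge2L$. ∎

## D Proof of Theorem 3

Constants in this section depend only on $K,n,\alpha$ and $P$.

**Upper bound.** Pull each arm $\lfloor T/K\rfloor$ times. The vector of sample means is $U=\mu+\xi$, where $\xi\sim\mathcal N(0,vI_K)$ and $v=1/\lfloor T/K\rfloor$. Let $W=\max_a\|Z_a-U\|$, with $W=0$ if $n=0$. Abstain if $\Gamma(U)<c_0W$, and otherwise recommend the largest coordinate of $U$.

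Take any prior in $\mathcal P_{\rm G}$, and put $\bar\sigma^2=\sigma^2+v$. Each $Z_{a,i}-U_i$ is centered with variance at most $2\bar\sigma^2$. Each $U_i-U_j$ with $i\ne j$ has density at most $1/\bar\sigma$. For any $R>0$, the abstention probability is therefore at most
$$\mathbb P(W>R\bar\sigma)+\mathbb P\big(\Gamma(U)\le c_0R\bar\sigma\big)\le\frac{2Kn}{R^2}+K^2c_0R.$$
Choose $R$ large and then $c_0$ small to make this at most $\alpha$.

An undetected error implies $\Gamma(\mu)\le2\|\xi\|$ and $c_0W\le\Gamma(U)\le2\|\xi\|$. Under $P$ and given $\xi$, the first event has probability $O(\|\xi\|)$. Given $(\xi,\mu)$, the event $c_0W\le2\|\xi\|$ has probability $O(\|\xi\|^{Kn})$. The error is thus $O(\mathbb E\|\xi\|^{Kn+1})=O(T^{-(Kn+1)/2})$.

**Lower bound.** Let $\varepsilon=T^{-1/2}$. Choose $R$ so that $K(n+1)$ independent standard normal variables all lie in $(-R,R)$ with probability at least $(1+\alpha)/2$.

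Take $x$ with $x_1=x_2\in[0,1]$ and $x_k\in[-2,-1]$ for $k\ge3$, and let $C_x=\{y:\|y-x\|<R\varepsilon\}$. For large $T$, the best arm on $C_x$ is arm 1 or arm 2.

Fix a feasible policy. Let $d(z,\mu)$ and $e(z,\mu)$ be its probabilities of recommending and of making an undetected error, given the archive $z$ and the instance $\mu$. The prior $Q_x=\mathcal N(x,\varepsilon^2I_K)$ belongs to $\mathcal P_{\rm G}$, so
$$\int_{C_x^{n+1}}d(z,\mu)\,Q_x^{\otimes(n+1)}(dz,d\mu)\ge\frac{1-\alpha}2.$$
The density of $Q_x$ is at most $\varepsilon^{-K}$. Hence the Lebesgue average of $d$ over $C_x^{n+1}$ is at least a constant $c_2>0$.

Let $\mu'$ be $\mu$ with its first two coordinates exchanged. This map preserves $C_x$ and Lebesgue measure, and it changes the best arm almost everywhere. Conditioning one pull at a time gives
$$\mathbb E_{\mu'}\big[(d\mathbb P_\mu/d\mathbb P_{\mu'})^2\big]\le e^{T\|\mu-\mu'\|^2}\le e^{4R^2}.$$
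A correct recommendation for $\mu$ is wrong for $\mu'$. By Cauchy–Schwarz, $e(z,\mu')\ge e^{-4R^2}\big(d(z,\mu)-e(z,\mu)\big)^2$, and so
$$e(z,\mu)+e(z,\mu')\ge\tfrac12e^{-4R^2}d(z,\mu)^2.$$
By Jensen's inequality, the average of $e$ over $C_x^{n+1}$ is at least $\frac14e^{-4R^2}c_2^2$.

We can choose $\Omega(\varepsilon^{-(K-1)})$ centers $x$ whose cubes are disjoint. The density of $P$ is bounded below on all of these cubes. Summing over them gives
$$\mathcal E(\pi,P)=\Omega\big(\varepsilon^{K(n+1)-(K-1)}\big)=\Omega\big(T^{-(Kn+1)/2}\big).\qquad∎$$

## E Proofs for Section 4

*Proof of Theorem 4.* Write $\varphi(s)=s-1-\log s$.

**Upper bound.** Run RQA with $\widehat Q_z$ replaced by the empirical distribution of the $n+1$ rows. The rows are exchangeable under every prior, so the proof of Lemma 1 gives feasibility for $\mathcal P_{\rm all}$. Lemma 2 is unchanged.

Let $\varepsilon=s\alpha/\kappa$ with $s\in(0,1)$. By (1) and (7),
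$$P(g\le\varepsilon)=(s+o(1))\alpha+O(\alpha^2\Lambda)=(s+o(1))\alpha.$$
On $\mathcal B(\varepsilon)$, at least $(\alpha-\alpha^2)(n+1)-1\sim n\alpha$ archived rows satisfy $g\le\varepsilon$. A binomial variable $X$ with mean $\lambda\le k$ obeys the Chernoff bound $\mathbb P(X\ge k)\le e^{k-\lambda}(\lambda/k)^k$. Therefore
$$P^{\otimes n}(\mathcal B(\varepsilon))\le e^{-(1-o(1))n\alpha\varphi(s)}.$$
Since $r=o(\alpha)$ by (7), the grid argument in the proof of Theorem 1 applies with $n\alpha\varphi(s_j)$ in place of $M\sqrt{1-s_j}$.

**Lower bound.** Keep $\varepsilon=s\alpha/\kappa$, and take $\eta$ and $D$ from Appendix C. Put $a=P(D)$, $a'=(1+\eta)\alpha$ and
$$Q=a'P(\cdot\mid D)+(1-a')P(\cdot\mid D^c).$$
By (1) and (12), $(1-\eta)s-o(1)\le a/\alpha\le s+o(1)$. In particular, $B_Q=O(1)$.

The archive log-likelihood ratio is
$$X\log\frac{a'}a+(n-X)\log\frac{1-a'}{1-a},$$
where $X$ counts the rows in $D$. Under $Q^{\otimes n}$, $X/(na')\to1$ in probability. Lemma 4 therefore applies with
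$$I=n\alpha\Big[(1+\eta)\log\frac{1+\eta}{(1-\eta)s}-1+s\Big].$$
Letting $\eta\downarrow0$ gives the bound $s^2+c\varphi(s)$ for every $s\in(0,1)$.

Finally, this function equals $1$ and has derivative $2$ at $s=1$, so its minimum is below $1$. ∎

*Proof of Proposition 1.* A learner with an exact archive can add the noise itself, so the lower bound is unchanged.

For calibration, note that eventually $v\le1/T_1$. Let $\tilde\mu=\mu+\xi$, where $\xi\sim\mathcal N(0,vI_K)$ is independent of everything else. Then $\mathbb P(\|\xi\|>r)\le\alpha^2/3$. On $G\cap\{\|\xi\|\le r\}$, abstention and (8) imply
$$g(\tilde\mu)\le S+4r<q(U)-4r\le q(\tilde\mu).$$
The noisy rows and $\tilde\mu$ are independent draws from one product distribution. The rank argument of Lemma 1 thus bounds the abstention probability by $(\alpha-\alpha^2)+\frac23\alpha^2+\frac13\alpha^2=\alpha$.

For the error, Lemma 2 holds with $p_j$ computed under the law $\widetilde P$ of the noisy rows. The proof of Lemma 3 uses only three properties of the row distribution: independent coordinates, marginal densities at most $B$, and the bound $(\kappa+o(1))\varepsilon$ on the probability that $\Gamma\le\varepsilon$.

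Convolution preserves the first two. For the third, the distribution function of $\Gamma$ under $P$ is $K^2B$-Lipschitz, so
$$\widetilde P(\Gamma\le\varepsilon)\le P(\Gamma\le\varepsilon)+O(\sqrt v).$$
Every positive $\varepsilon$ used in the proof of Theorem 1 satisfies $T\varepsilon^2\to\infty$. Hence $\sqrt v=o(\varepsilon)$, and that proof applies unchanged. ∎

## References

- Atsidakou, A., Katariya, S., Sanghavi, S. and Kveton, B. (2023). Bayesian fixed-budget best-arm identification. arXiv:2211.08572.
- Azizi, M., Kveton, B., Ghavamzadeh, M. and Katariya, S. (2023). Meta-learning for simple regret minimization. *AAAI*.
- Chatterjee, S. and Harel, M. (2020). Localization in random geometric graphs with too many edges. *Annals of Probability* 48. arXiv:1401.7577.
- Denis, C. and Hebiri, M. (2020). Consistency of plug-in confidence sets for classification in semi-supervised learning. *Journal of Nonparametric Statistics* 32.
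- Dobriban, E. and Yu, M. (2023). SymmPI: Predictive inference for data with group symmetries. arXiv:2312.16160.
- Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Transactions on Information Theory* 35.
- Huang, Y., Hou, Y. and Tan, V. Y. F. (2026a). Bayesian best-arm identification with abstention: A polynomial-to-exponential phase transition. arXiv:2606.29203.
- Huang, Y., Hou, Y. and Tan, V. Y. F. (2026b). Bayesian fixed-confidence best-arm identification with abstention. arXiv:2610.30384.
- Jang, K., Komiyama, J. and Yamazaki, K. (2024). Fixed confidence best arm identification in the Bayesian setting. *NeurIPS*.
- Komiyama, J., Ariu, K., Kato, M. and Qin, C. (2024). Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research* 49.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.
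- Ndaoud, M., Radchenko, P. and Rava, B. (2024). Ask for more than Bayes optimal: A theory of indecisions for selective hypothesis testing. arXiv:2412.12807.
- Simchowitz, M. et al. (2021). Bayesian decision-making under misspecified priors with applications to meta-learning. *NeurIPS*.
- *The shape of sample complexity in Bayesian best-arm identification* (2026). arXiv:2612.24843.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Warnke, L. (2017). Upper tails for arithmetic progressions in random subsets. *Israel Journal of Mathematics* 221. arXiv:1612.08559.
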